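# Limit Problems in Minimax Signal Detection for Arbitrary Alternatives

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G10; Secondary 62G20, 62B15, 60G15.

*Key words and phrases:* minimax hypothesis testing, sharp asymptotics, limit experiments, Wiener chaos, Gaussian multiplicative chaos.

**Abstract**

A sequence $x=\xi+v$ is observed in standard Gaussian noise $\xi$, and $H_0:v=0$ is tested against $v\in V_n\subset l_2$. For ellipsoids, Ingster and Suslina divided the asymptotics of the minimax errors into classical, trivial, Gaussian and degenerate types. Ingster showed that the adaptive problem behaves like the degenerate type. We ask what can happen when nothing is assumed about the shape of $V_n$.

Call the sequence $V_n$ stable if its limit errors do not jump when the noise level is slightly increased. Along a subsequence, all but countably many dilations of any sequence are stable. We prove that a stable problem has the same limit errors as one fixed Gaussian shift problem, whose parameters are subsequential limits of homogeneous polynomials in $v$. Along that subsequence, the minimax errors are approached by a function of finitely many asymptotically normal statistics, combined with a test of arbitrarily small level.

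We also compute the limit problem for all priors whose mixtures remain contiguous to the null hypothesis when the signal is slightly amplified. Suppose that the scalar products of independent draws from the prior converge to an array $R_{ik}$ with latent variables $U_i$. Then the likelihood ratio converges in law to the mass of the Gaussian multiplicative chaos with kernel $\log E(e^{R_{12}}\mid U_1,U_2)$. No product structure, symmetry or moment bound is required. At the jumps we obtain only two-sided bounds.

## 1 Introduction

### 1.1 Minimax setting

Let $P_v$ be the law of $x=\xi+v$, where the coordinates of $\xi$ are independent standard Gaussian variables. A test is a measurable function $\psi$ with values in $[0,1]$. For $V\subset l_2$ and $\alpha\in(0,1)$ put

$$\beta(\psi,V)=\sup_{v\in V}E_v(1-\psi),\qquad \beta(\alpha,V)=\inf\{\beta(\psi,V):E_0\psi\le\alpha\}.$$

For a finite Borel measure $\pi$ put $P_\pi=\int P_v\,\pi(dv)$ and $L(\pi)=dP_\pi/dP_0$. Let $\pi^\lambda$ be the image of $\pi$ under $v\mapsto\lambda v$. For a prior $\pi$, let $\beta(\alpha,\pi)$ be the smallest second kind error against $P_\pi$ at level $\alpha$. The minimax theorem and the Neyman–Pearson lemma give (see [17, 21])

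$$\beta(\alpha,V)=\sup_\pi\beta(\alpha,\pi),\qquad \beta(\alpha,\pi)=\sup_{0\le s\le1/\alpha}\big(E_0\min(L(\pi),s)-\alpha s\big).\tag{1.1}$$

The first supremum is over finitely supported priors on $V$. Multiplying a test by a constant shows that each of these error curves satisfies

$$0\le\beta(\alpha,\cdot)-\beta(\alpha',\cdot)\le1-\alpha/\alpha',\qquad\alpha<\alpha'.\tag{1.2}$$

Our limit problems have the same form, but their parameter $\theta$ lies in $R^J$, with $J$ countable, and need not be square summable. We give $R^J$ the product topology and keep the notation $P_\theta$, $P_\Pi$, $\beta(\alpha,\Pi)$. For a $\sigma$-compact set $\Theta\subset R^J$ we define $\beta(\alpha,\Theta)$ as the supremum of $\beta(\alpha,\Pi)$ over Borel priors on $\Theta$. For $\Theta\subset l_2$ this agrees with (1.1). Suprema over empty sets are zero.

### 1.2 Known types of asymptotics

Ingster and Suslina [16] studied ellipsoids with smaller ellipsoids removed. Besides the trivial type and the classical type, which has the rates of a finite-dimensional problem, they found the Gaussian and degenerate types:

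$$\beta(\alpha,V_n)=\Phi(T_\alpha-u_n)+o(1),\qquad\beta(\alpha,V_n)=(1-\alpha)\Phi(H_n)+o(1).$$

Here $\Phi$ is the standard Gaussian distribution function and $\Phi(T_\alpha)=1-\alpha$. Ingster [15] proved that the second formula also describes adaptation to the parameters of the ellipsoids. Infinitely divisible limits occur for certain sparse alternatives [14].

Two constructions carry the proofs in [15, 16]. The lower bounds use product priors, whose log-likelihood ratios are jointly asymptotically normal. Their covariance is the scalar product

$$(\bar\pi,\bar r)=\sum_i\iint(e^{ab}-1)\,\pi_i(da)\,r_i(db).\tag{1.3}$$

The upper bounds combine asymptotically normal statistics with a threshold procedure of vanishing level. Both constructions depend on sums over independent coordinates.

Without that independence, sharp asymptotics have been found for particular models; see [3, 8, 11, 12, 22, 26]. Janson's method of conditioning on cycle counts [18] is a model for our approach. It requires the relevant statistics to be known in advance and to account for the whole second moment of the likelihood ratio.

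General sets of alternatives were considered in [1, 2]. Zheng and Wang [28] showed that the second moment determines the detection radius of any set of directions up to a constant factor. Nagda and Wein [24] used reverse hypercontractivity to pass from weak to strong tests in Gaussian models. We know of no earlier description of the limit problems for arbitrary alternatives.

### 1.3 Arbitrary alternatives

Let $V_n\subset l_2$ be nonempty. Replacing $V_n$ by $\lambda V_n$ amounts to dividing the noise level by $\lambda$, so $\beta(\alpha,\lambda V_n)$ does not increase in $\lambda$. By Helly's theorem and (1.2), we may pass to a subsequence along which

$$\beta(\alpha,\lambda V_n)\to b(\alpha,\lambda)\qquad\text{for all }\alpha\in(0,1),\ \lambda>0.\tag{1.4}$$

We call $V_n$ *stable* if $b(\alpha,1-)=b(\alpha,1)$ for all $\alpha$. A monotone function has countably many jumps, and by (1.2) it suffices to consider rational $\alpha$. Hence $\lambda V_n$ is stable for all $\lambda$ outside a countable set.

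We show that both constructions of sec. 1.2 have counterparts for every stable sequence. After a polynomial change of the parameter, such a problem converges to a Gaussian shift problem that does not depend on $n$.

## 2 Main results

Let $\mathcal H_k\subset L_2(P_0)$ be the $k$-th Wiener chaos, that is, the closed span of the Hermite polynomials in $x$ of total degree $k$.

A *normal system* is a countable family of statistics $G_n=(G_{n,j})_{j\in J}$, with $G_{n,j}\in\mathcal H_{d_j}$ and fixed degrees $d_j\ge1$, that converges in law under $P_0$ to independent standard Gaussian variables. Put

$$\theta_n(v)=E_vG_n,\qquad\Delta_{n,j}(v)=E\big(G_{n,j}(\xi+v)-G_{n,j}(\xi)-\theta_{n,j}(v)\big)^2.$$

The function $\theta_{n,j}$ is a homogeneous polynomial of degree $d_j$. Thus $\theta_n(\lambda v)=D_\lambda\theta_n(v)$, where $D_\lambda\theta=(\lambda^{d_j}\theta_j)_j$. When the remainders $\Delta_{n,j}(v)$ tend to zero, $G_n$ behaves under $P_v$ like $\theta_n(v)$ plus standard noise.

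Let $\mathcal C$ be the class of bounded continuous functions of finitely many coordinates on $R^J$.

**Theorem 1.** *Let $V_n\subset l_2$ be any sets satisfying (1.4). There are a subsequence, a normal system $G_n$ and statistics $e_n\ge0$ with $E_0e_n\le1$ that have the following properties. For integers $m\ge1$ put*

$$W_{n,m}=\{v\in l_2:P_v(e_n\le m)\ge1/m\}.$$

*1. For all $m$ and $j$,*

$$\sup_{v\in W_{n,m}}|\theta_{n,j}(v)|=O(1),\qquad\sup_{v\in W_{n,m}}\Delta_{n,j}(v)\to0.$$

*2. Let $\Theta_m$ be the compact set of all subsequential limits of $\theta_n(v_n)$ with $v_n\in V_n\cap W_{n,m}$, and let $\Theta=\bigcup_m\Theta_m$. Then, for all $\alpha$,*

$$b(\alpha,1)\le\beta(\alpha,\Theta)\le b(\alpha,1-).\tag{2.1}$$

*In particular, $\beta(\alpha,V_n)\to\beta(\alpha,\Theta)$ if $V_n$ is stable.*

*3. For every $\alpha$ and $\eta>0$ there are a test $\phi\in\mathcal C$ and an integer $m>1/\eta$ such that the tests*

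$$\psi_n=\max\{\phi(G_n),\mathbf 1_{\{e_n>m\}}\}\tag{2.2}$$

*satisfy $\limsup E_0\psi_n<\alpha+\eta$ and $\limsup\beta(\psi_n,V_n)\le\beta(\alpha,\Theta)+\eta$.*

The second test in (2.2) has level at most $1/m$. Letting $\eta\to0$ slowly, we obtain asymptotically minimax tests of this form in the stable case.

The next two theorems identify the geometry of the limit problem. They concern Borel priors $\pi_n$ on $l_2$ under the following assumption, where $0<\Lambda\le\infty$.

**C.** *For every $\lambda\in(0,\Lambda)$ the mixtures $P_{\pi_n^\lambda}$ are contiguous to $P_0$. Equivalently, the sequence $L(\pi_n^\lambda)$ is uniformly integrable under $P_0$.*

For a measure $\Pi$ on $R^J$, let $\Pi^\lambda$ be its image under $D_\lambda$. For statistics $X_n$ and an integrable function $\ell$ on $R^J$, we write $X_n\simeq\ell$ if

$$E_0|X_n-H(G_n)|\to E_0|\ell-H|\qquad\text{for all }H\in\mathcal C.$$

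Since $\mathcal C$ is dense in $L_1$, this says that $X_n$ is asymptotically the function $\ell$ of $G_n$. It implies convergence in law.

The *overlap array* of $\pi_n$ is the array of scalar products $(v^i,v^k)$, $i<k$, of independent draws $v^1,v^2,\dots$ from $\pi_n$.

**Theorem 2.** *Assume C. There are a subsequence, a normal system and a prior $\Pi$ on $R^J$ such that the following holds for all $\lambda\in(0,\Lambda)$.*

*1. The images of $\pi_n$ under $\theta_n$ converge weakly to $\Pi$. The measure $P_{\Pi^\lambda}$ is absolutely continuous with respect to $P_0$, and*

$$L(\pi_n^\lambda)\simeq L(\Pi^\lambda).$$

*More generally, if $0\le\nu_n\le\pi_n$ and the images of $\nu_n$ converge weakly to $N$, then $L(\nu_n^\lambda)\simeq L(N^\lambda)$.*

*2. The vectors $\theta_n(v^i)$ and the overlaps $(v^i,v^k)$ converge jointly in law to limits $\theta^i$ and $R_{ik}$. Given all the $\theta^i$, the $R_{ik}$ are independent, and the conditional law of $R_{ik}$ depends only on $(\theta^i,\theta^k)$. Moreover,*

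$$\sum_{j\in J}\lambda^{2d_j}\theta_j^1\theta_j^2=\log E\big(e^{\lambda^2R_{12}}\mid\theta^1,\theta^2\big),\tag{2.3}$$

*where the series converges in probability.*

Formula (2.3) makes it possible to compute the limit without finding the statistics $G_n$.

A *representation* of an array $(R_{ik})$ consists of a standard Borel probability space $(\mathcal U,\mu)$ and a symmetric measurable family $Q(u,u')$ of laws on the line, with the following property. If the $U_i$ are drawn independently from $\mu$, and then the $R_{ik}$ are drawn independently from $Q(U_i,U_k)$, the resulting array has the given law. These are the Aldous–Hoover representations [4]. Under C, Theorem 2 shows that the overlap arrays are tight and that each of their limits has a representation.

**Theorem 3.** *Assume C, and let the overlap arrays converge in law. Let $(\mathcal U,\mu,Q)$ be any representation of the limit. For $\lambda\in(0,\Lambda)$ put*

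$$K_\lambda(u,u')=\log\int e^{\lambda^2r}\,Q(u,u';dr).\tag{2.4}$$

*1. The kernel $K_\lambda$ belongs to $L_2(\mu'\times\mu')$ for some finite measure $\mu'$ equivalent to $\mu$. For every such $\mu'$ it is nonnegative definite.*

*2. Let $K_\lambda(u,u')=\sum_jh_j(u)h_j(u')$ be its eigenfunction expansion for any such $\mu'$. Under $P_0$, the likelihood ratios $L(\pi_n^\lambda)$ converge in law to*

$$\mathcal L_\lambda=\lim_{p\to\infty}\int\exp\Big(\sum_{j\le p}\big(h_j(u)\xi_j-h_j^2(u)/2\big)\Big)\mu(du).\tag{2.5}$$

*Furthermore $E\mathcal L_\lambda=1$, and for all $\alpha$*

$$\beta(\alpha,\pi_n^\lambda)\to B(\alpha,\lambda):=\sup_{s\ge0}\big(E\min(\mathcal L_\lambda,s)-\alpha s\big).$$

The variable (2.5) is the total mass of Kahane's Gaussian multiplicative chaos [19]. Its interpretation as the likelihood ratio of a randomized shift was developed by Shamov [27].

In minimax problems, assumption C holds automatically for the relevant priors.

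**Corollary 2.1.** *Fix $\alpha$ and assume $\liminf\beta(\alpha,V_n)>0$. Let $\pi_n$ be priors on $V_n$ with $\beta(\alpha,\pi_n)=\beta(\alpha,V_n)+o(1)$. Then C holds with $\Lambda=1$. Along any subsequence on which their overlap arrays converge:*

*1. If $V_n$ is stable, then $\lim\beta(\alpha,V_n)=B(\alpha,1-)$.*

*2. If $V_n$ is an orbit of a compact group of orthogonal matrices and $\pi_n$ is the invariant prior, then $\beta(\alpha',\lambda V_n)\to B(\alpha',\lambda)$ for all $\alpha',\lambda\in(0,1)$.*

Say that the degree $k$ *occurs* in Theorem 2 if $\Pi(\theta_j\ne0)>0$ for some $j$ with $d_j=k$.

**Corollary 2.2.** *Under C, the degree $k$ occurs if and only if the $k$-th conditional cumulant of $R_{12}$ is not almost surely zero. The set of degrees that occur is either contained in $\{1,2\}$, or is infinite and contains $2$.*

This parallels the division in [15, 16] between the classical type, the type $G_1$ with essentially quadratic statistics, and the type $G_2$ with non-polynomial statistics.

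**Remark 2.1.** The kernel (2.4) extends Ingster's scalar product. For independent draws $v,w$ from two product priors, $\log Ee^{(v,w)}=\sum_i\log(1+(\pi_i,r_i))$, and (1.3) is the first-order term of this sum. If $K_\lambda$ is a constant $u^2$, then $B(\alpha,\lambda)=\Phi(T_\alpha-u)$, which is the Gaussian type.

**Remark 2.2.** Here is an adaptive problem with dependent coordinates and a nonconstant kernel. Let $V_n$ consist of the $n\times n$ matrices $\sigma\sigma^T/\sqrt{2k}$, where $\sigma$ has entries $\pm1$ on an unknown cyclic interval of length $k$ and vanishes elsewhere. Let $k/n\to a\in(0,1/2]$.

The set $V_n$ is an orbit, so the uniform prior is least favourable. The overlap is $(\sigma,\sigma')^2/2k$. The inequality $\cosh z\le e^{z^2/2}$ gives $E_0L(\pi_n^\lambda)^2\le(1-\lambda^2)^{-1/2}$, so C holds with $\Lambda=1$.

By the central limit theorem, the limit array is $R_{il}=\omega(U_i-U_l)g_{il}^2/2$. Here the $U_i$ are uniform on the circle of length one, the $g_{il}$ are independent standard Gaussian variables, and $\omega(s)=(1-|s|/a)_+$. Hence for $\lambda<1$ the minimax errors for $\lambda V_n$ converge to $B(\alpha,\lambda)$, with

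$$\mathcal L_\lambda=(1-\lambda^2)^{1/4}\int_0^1e^{Y(u)}du.$$

The process $Y$ is centred Gaussian with covariance $-\frac12\log(1-\lambda^2\omega(u-u'))$. All degrees occur.

**Remark 2.3.** The posterior mean of a functional $0\le f_n(v)\le1$ is $L((f_n\pi_n)^\lambda)/L(\pi_n^\lambda)$. Thus Theorem 2, n.1, shows that the same system $G_n$ also serves for Bayesian estimation of bounded functionals.

**Remark 2.4.** The restriction $\lambda<\Lambda$ in Theorem 3 cannot be dropped. For the uniform prior on $n$ orthogonal signals of norm $\sqrt{2\log n}$, assumption C holds with $\Lambda=1$ and the kernel is zero. Yet at $\lambda=1$ the error tends to $(1-\alpha)/2$; see [15, sec. 3.1].

The adaptive problem of [15] with bounded $H_n$ likewise sits at a jump of $b$. At such points we prove only (2.1). We do not locate the jumps, and the statistics $G_n$ are obtained by a compactness argument.

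In sec. 3 we construct normal systems. In sec. 4 we study mixtures and prove Theorems 2 and 3 and the corollaries. In sec. 5 we construct the tests and prove Theorem 1.

## 3 Normal systems

### 3.1 Polynomial statistics

The elements of $\mathcal H_k$ are the multiple integrals $I_k(f)$ of symmetric tensors $f\in l_2^{\otimes k}$, and $E_0I_k(f)^2=k!\|f\|^2$. We write $\otimes_r$ for contraction over $r$ indices, $\mathrm{pr}_k$ for the projection onto $\mathcal H_k$, and $\mathcal H_{\le k}=\mathcal H_0\oplus\dots\oplus\mathcal H_k$. We use three facts from [25].

**F1** (hypercontractivity). For $F\in\mathcal H_{\le k}$ one has $\|F\|_4\le3^{k/2}\|F\|_2$. By the Paley–Zygmund inequality it follows that

$$P_0(|F|>s)<9^{-k}/2\quad\text{implies}\quad\|F\|_2\le2s.\tag{3.1}$$

**F2** (product formula). The product $I_r(a)I_s(b)$ lies in $\mathcal H_{\le r+s}$. Its top component is $I_{r+s}$ of the symmetrization of $a\otimes b$.

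**F3** (Nualart–Peccati and Peccati–Tudor; [25, Theorems 5.2.7 and 6.2.3]). Suppose $E_0I_k(f_n)^2\to1$. Then $I_k(f_n)$ is asymptotically standard normal if and only if $\|f_n\otimes_rf_n\|\to0$ for $0<r<k$. Finitely many such asymptotically normal sequences, of any degrees, are jointly asymptotically normal if their covariances converge.

By F1, a normal system satisfies $E_0G_{n,j}G_{n,l}\to\delta_{jl}$. Hence its contractions vanish by F3.

The binomial formula for Hermite polynomials reads

$$I_k(f)(\xi+v)=\sum_{r=0}^k\binom krI_{k-r}(f\otimes_rv^{\otimes r})(\xi).$$

For $G_{n,j}=I_k(f)$ it gives $\theta_{n,j}(v)=(f,v^{\otimes k})$ and

$$\Delta_{n,j}(v)=\sum_{r=1}^{k-1}\binom kr^2(k-r)!\,(f\otimes_{k-r}f,\,v^{\otimes2r}).\tag{3.2}$$

The scalar product in the $r$-th term equals $\|f\otimes_rv^{\otimes r}\|^2$. So each term is nonnegative and homogeneous in $v$. Consequently, if $\theta_n(v_n)\to\theta$ and $\Delta_{n,j}(v_n)\to0$ for all $j$, then

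$$E_{\lambda v_n}H(G_n)\to E_{D_\lambda\theta}H,\qquad H\in\mathcal C,\ \lambda>0.\tag{3.3}$$

### 3.2 Smoothed statistics

For $0<\rho<1$ put $T_\rho g(x)=Eg(\rho x+\sqrt{1-\rho^2}\,\xi)$. This operator is a contraction of $L_1(P_0)$ and acts on $\mathcal H_k$ as multiplication by $\rho^k$. It satisfies

$$E_vT_\rho g=E_{\rho v}g,\qquad T_\rho L(\pi)=L(\pi^\rho).$$

Borell's reverse hypercontractive inequality ([5]; see also [7, Theorem 1]) states that $E_0(fT_\rho g)\ge\|f\|_{1-\rho}\|g\|_{1-\rho}$ for $f,g\ge0$. Applied to $f(\cdot+v)$ and $g(\cdot+\rho v)$, it gives

$$E_vf^{1-\rho}\cdot E_{\rho v}g^{1-\rho}\le\big(E_v(fT_\rho g)\big)^{1-\rho}.\tag{3.4}$$

Translated inequalities of this kind were used for testing in [24, 28].

Say that $X_n$ is *generated* by the system $G_n$ if

$$\inf_{H\in\mathcal C}\limsup_nE_0|X_n-H(G_n)|=0.$$

A minimizing sequence of functions $H$ is then Cauchy in $L_1$, and $X_n\simeq\ell$ for its limit $\ell$. This limit is unique, and it does not change when the system is enlarged.

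The next lemma rests on the decomposition of Gaussian polynomials into nearly Gaussian ones. Decompositions of this kind are due to Kane [20] and De and Servedio [10]; see also Herry, Malicet and Poly [13]. De, Mossel and Neeman [9] combined them with smoothing. We prove the version we need.

**Lemma 3.1.** *Let a normal system, possibly empty, and countably many uniformly integrable sequences $X_n$ be given. Along a subsequence, the system can be enlarged to a normal system that generates $T_\rho X_n$ for each given sequence and all $\rho\in(0,1)$.*

**Proof.** Let $X_n^{(m)}$ be $X_n$ truncated to $[-m,m]$. Then

$$E_0\Big|T_\rho X_n-\sum_{k\le d}\rho^k\,\mathrm{pr}_kX_n^{(m)}\Big|\le E_0|X_n-X_n^{(m)}|+m\rho^{d+1}.$$

So it suffices to generate countably many bounded sequences $F_n\in\mathcal H_k$.

Fix a free ultrafilter on the indices $n$. Let $\mathbb H_k$ be the ultrapower of $\mathcal H_k$. This is the Hilbert space of bounded sequences modulo null sequences, whose scalar product is the limit along the ultrafilter. By F1 and F2, multiplication is a continuous bilinear map from $\mathbb H_{\le r}\times\mathbb H_{\le s}$ to $\mathbb H_{\le r+s}$.

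For $k\ge1$, let $\mathbb G_k$ be the orthogonal complement in $\mathbb H_k$ of all elements

$$\mathrm{pr}_k(AB),\qquad A\in\mathbb H_r,\ B\in\mathbb H_{k-r},\ 0<r<k.$$

By F2, a sequence $I_k(f_n)$ belongs to $\mathbb G_k$ exactly when $(f_n,a_n\otimes b_n)$ has limit zero for all bounded symmetric $a_n,b_n$ of these orders. Regard $f_n$ as an operator $M_n$ from $l_2^{\otimes r}$ to $l_2^{\otimes(k-r)}$. The condition then says that $\|M_n\|_{op}$ has limit zero for each $r$. Since $f_n\otimes_rf_n=M_nM_n^*$, we have

$$\|M_n\|_{op}^2\le\|f_n\otimes_rf_n\|\le\|M_n\|_{op}\|f_n\|.$$

Thus $\mathbb G_k$ consists exactly of the sequences with vanishing contractions. In particular, the members of the given system lie in these spaces.

We claim that every element of $\mathbb H_{\le k}$ is a limit of polynomials in elements of $\mathbb G_1,\dots,\mathbb G_k$ of weighted degree at most $k$, where $\mathbb G_l$ has weight $l$. We use induction on $k$. The space $\mathbb H_k$ is the closed span of $\mathbb G_k$ and the elements $\mathrm{pr}_k(AB)$. Such an element differs from $AB$ by a member of $\mathbb H_{\le k-1}$. The induction hypothesis applies to that member, to $A$ and to $B$. Continuity of multiplication proves the claim.

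Countably many elements of the spaces $\mathbb G_l$ therefore suffice to approximate all the sequences $F_n$. In each degree, extend the given system to an orthonormal basis of a separable subspace of $\mathbb G_l$ containing these elements. Choose representatives $G_{n,j}$.

Only countably many real ultrafilter limits are involved: those of the covariances, the contraction norms and the approximation errors. They are ordinary limits along a common subsequence. By F3, $G_n$ is a normal system along it. Finally, a fixed polynomial in $G_n$ is bounded in $L_2$, so it can be truncated to a function in $\mathcal C$ with arbitrarily small error in $L_1$. $\square$

## 4 Lower bounds: limits of mixtures

### 4.1 Idea of the proof

For $\lambda<\lambda'<\Lambda$, the likelihood ratio at $\lambda$ is obtained by smoothing the one at $\lambda'$. It is therefore generated by a normal system. A typical signal only shifts that system, and this identifies the limit.

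To recover the overlaps, we evaluate likelihood ratios at correlated copies of the noise. Let $x^1,\dots,x^p$ be jointly Gaussian standard sequences, independent across coordinates, with $Ex_a^ix_a^k=\rho_{ik}(a)$. For finite measures $\nu_i$ on $l_2$, Fubini's theorem gives

$$E\prod_iL(\nu_i)(x^i)=\int\exp\Big(\sum_{i<k}\sum_a\rho_{ik}(a)v_a^iv_a^k\Big)\prod_i\nu_i(dv^i).\tag{4.1}$$

We apply this identity both before and after passing to the limit. With $p=2$ and the Cauchy–Schwarz inequality, it also gives

$$\iint\exp\Big|\sum_as_av_aw_a\Big|\,\nu(dv)\nu(dw)\le2E_0L(\nu)^2\qquad\text{if all }|s_a|\le1.\tag{4.2}$$

### 4.2 Truncation of priors

The following lemma is a variant of the half-amplitude comparison of Zheng and Wang [28, Theorem 2].

**Lemma 4.1.** *Let $\pi$ be a prior on $l_2$. Let $\nu$ be its restriction to $S=\{v:P_v(L(\pi)\le m)\ge1/2\}$. Then*

$$\pi(S^c)\le2P_\pi(L(\pi)>m),\qquad E_0L(\nu^{1/2})^2\le4m.$$

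**Proof.** The first bound is Markov's inequality. Put $A=\{L(\pi)\le m\}$, and let $g\ge0$ with $E_0g^2=1$. By (3.4) with $\rho=1/2$,

$$m\ge E_0\big(L(\pi)\mathbf 1_AT_{1/2}g^2\big)\ge\int P_v(A)^2(E_{v/2}g)^2\,\pi(dv)\ge\frac14\big(E_0(gL(\nu^{1/2}))\big)^2.$$

Take the supremum over $g$. $\square$

Assume C. Fix $\lambda_0\in(0,\Lambda)$ and put $c=\lambda_0^2/4$. Lemma 4.1 for $\pi_n^{\lambda_0}$ gives sets $S_{n,m}$, increasing in $m$, such that $\sup_n\pi_n(S_{n,m}^c)\to0$ as $m\to\infty$. By (4.2), the restrictions $\pi_{n,m}$ of $\pi_n$ to these sets satisfy

$$E_0L(\pi_{n,m}^{\sqrt c})^2\le4m,\qquad\iint e^{c|(v,w)|}\,\pi_{n,m}(dv)\pi_{n,m}(dw)\le8m.\tag{4.3}$$

In particular the overlaps are tight. So are the labels $\tau_n(v)=\min\{m:v\in S_{n,m}\}$.

For any normal system and $G_{n,j}=I_k(f_n)$, the Cauchy–Schwarz inequality for tensors gives, for $1\le r\le k$,

$$\int(f_n\otimes_{k-r}f_n,v^{\otimes2r})\,d\pi_{n,m}\le\|f_n\otimes_{k-r}f_n\|\Big(\iint(v,w)^{2r}\,d\pi_{n,m}\,d\pi_{n,m}\Big)^{1/2}.$$

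If the support is unbounded, restrict first to a ball and use monotone convergence. For $r=k$ the integrand is $\theta_{n,j}^2$, and the right side is bounded. For $r<k$ the right side tends to zero. By (3.2) we conclude that, for every normal system,

$$\theta_n(v)\text{ is tight under }\pi_n,\qquad\Delta_{n,j}(\lambda v)\to0\text{ in }\pi_n\text{-probability for all }j,\lambda.\tag{4.4}$$

### 4.3 Likelihood ratios: proof of Theorem 2, n.1

Let $\nu_n\le\pi_n$ have images converging to $N$. By (4.4) and Slutsky's lemma, for $H\in\mathcal C$,

$$E_0\big(H(G_n)L(\nu_n^\lambda)\big)=\int EH(G_n(\xi+\lambda v))\,\nu_n(dv)\to\int H\,dP_{N^\lambda}.$$

If $L(\nu_n^\lambda)\simeq\ell$, the left side also tends to $E_0(H\ell)$. Hence

$$\text{if }L(\nu_n^\lambda)\text{ is generated, then }P_{N^\lambda}\ll P_0\text{ and }L(\nu_n^\lambda)\simeq L(N^\lambda).\tag{4.5}$$

Apply Lemma 3.1 to the sequences $L(\pi_n^{\lambda'})$ with rational $\lambda'<\Lambda$. The resulting system generates $L(\pi_n^\lambda)$ for all $\lambda<\Lambda$. By tightness, we pass to a further subsequence along which

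$$\big(\theta_n(v^i),\ \tau_n(v^i),\ (v^i,v^k)\big)_{i<k}\Rightarrow\big(\theta^i,\ \tau^i,\ R_{ik}\big)_{i<k}.$$

Let $\Pi$ be the law of $\theta^1$. Then (4.5) gives $L(\pi_n^\lambda)\simeq L(\Pi^\lambda)$.

It remains to show that the same system serves every $\nu_n\le\pi_n$. The likelihood ratios of these measures are uniformly integrable. So every subsequence has a further one along which an enlarged system, indexed by $J'\supset J$, generates $L(\nu_n^\lambda)$. We may also assume that the images of $\pi_n$ and $\nu_n$ in $R^{J'}$ converge to measures $\Pi'$ and $N'\le\Pi'$.

By (4.5) and uniqueness of the limit, $L((\Pi')^\lambda)=L(\Pi^\lambda)$. This function depends only on the coordinates in $J$. So for $j\in J'\setminus J$ the variable $\xi_j+\lambda^{d_j}\theta_j$ is standard Gaussian when $\theta$ has law $\Pi'$. Characteristic functions show that $\theta_j=0$ almost everywhere for $\Pi'$, and hence for $N'$.

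Thus $L((N')^\lambda)=L(N^\lambda)$, and (4.5) gives $L(\nu_n^\lambda)\simeq L(N^\lambda)$ along the further subsequence. The limit does not depend on that subsequence, which proves n.1.

### 4.4 Overlaps: proof of Theorem 2, n.2

Below, $I$ runs through an increasing sequence of finite sets that exhausts $J$. The vectors $\theta,\theta'$ are independent with law $\Pi$.

#### 4.4.1 Convergence of the series

Fix $\lambda<\Lambda$ and put $\vartheta=D_\lambda\theta$. The likelihood ratios $\ell^I$ of the projections of $\Pi^\lambda$ onto $R^I$ form a nonnegative martingale. So $\ell^*=\sup_I\ell^I$ is finite almost surely under $P_0$, and hence under $P_{\Pi^\lambda}$. The sets

$$S_m=\{\theta:P_{D_\lambda\theta}(\ell^*\le m)\ge1/2\}$$

therefore increase to a set of full measure. Apply Lemma 4.1 and (4.2) to the projected prior, and use $z^2\le32e^{|z|/4}$. This gives

$$\sum_{j,l\in I}\big(E\mathbf 1_{S_m}\vartheta_j\vartheta_l\big)^2=E\,\mathbf 1_{S_m}(\theta)\mathbf 1_{S_m}(\theta')\Big(\sum_{j\in I}\vartheta_j\vartheta'_j\Big)^2\le256m.$$

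Put $w=\sum_m2^{-m}\mathbf 1_{S_m}$, so that $0<w\le1$ almost surely. The triangle inequality for the Hilbert–Schmidt norm gives

$$\sum_{j,l\in J}(Ew\vartheta_j\vartheta_l)^2<\infty.\tag{4.6}$$

The terms of (4.6) are the scalar products of the functions $\vartheta_j\vartheta'_j$ in $L_2(w\Pi\times w\Pi)$. Hence $\sum_js_j\vartheta_j\vartheta'_j$ converges unconditionally in this space for all bounded $(s_j)$, and its norm is at most $C\sup|s_j|$.

In particular, $\kappa_k=\sum_{j:d_j=k}\theta_j\theta'_j$ has norm at most $C\lambda^{-2k}$. These sums are also limits in probability, so they do not depend on $\lambda$ or $w$. Letting $\lambda\uparrow\Lambda$, we see that the power series

$$Z(t;\theta,\theta')=\sum_{k\ge1}\kappa_kt^k\tag{4.7}$$

almost surely has radius of convergence at least $\Lambda^2$. For $|t|<\Lambda^2$ it is the limit in probability of $Z_I(t;\theta,\theta')=\sum_{j\in I}t^{d_j}\theta_j\theta'_j$.

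#### 4.4.2 Conditional law of the array

Fix $p\ge2$ and $m$. Let $f_1,\dots,f_p$ be continuous functions of $(\theta,\tau)$ with $0\le f_i\le\mathbf 1_{\{\tau\le m\}}$. Put $\nu_{n,i}=f_i(\theta_n,\tau_n)\pi_n$ and $F=\prod_if_i(\theta^i,\tau^i)$. The images of $\nu_{n,i}$ converge to the measures $N_i=E(f_i(\theta^1,\tau^1);\,\theta^1\in\cdot)$.

Take $\lambda^2=c/(2p^2)$ and numbers $|t_{ik}|\le\lambda^2/p$. The matrix with unit diagonal and off-diagonal entries $\rho_{ik}=t_{ik}/\lambda^2$ is a correlation matrix. Use it for every coordinate in (4.1):

$$E\prod_iL(\nu_{n,i}^\lambda)(x^i)=\int\exp\Big(\sum_{i<k}t_{ik}(v^i,v^k)\Big)\prod_i\nu_{n,i}(dv^i).\tag{4.8}$$

By Jensen's inequality and (4.3), the square of the integrand on the right has integral at most $8m$. So the right side tends to $EF\exp(\sum t_{ik}R_{ik})$.

In the same way, (4.1) with $2p$ identical copies gives $E_0L(\nu_{n,i}^\lambda)^{2p}\le8m$. So the products on the left of (4.8) are bounded in $L_2$.

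By F3, the vectors $G_n(x^1),\dots,G_n(x^p)$ converge jointly to standard Gaussian sequences $y^1,\dots,y^p$. These are independent across coordinates, and $Ey_j^iy_j^k=\rho_{ik}^{d_j}$. By n.1, the left side of (4.8) tends to $E\prod_i\ell_i(y^i)$, where $\ell_i=L(N_i^\lambda)$.

By Fatou's lemma, $\ell_i\in L_{2p}$. So the conditional expectations of $\ell_i$ given the coordinates in $I$ converge to $\ell_i$ in $L_{2p}$. These conditional expectations are the likelihood ratios of the projected measures. Since $\lambda^{2d_j}\rho_{ik}^{d_j}=t_{ik}^{d_j}$, a second application of (4.1) gives

$$EF\exp\Big(\sum_{i<k}t_{ik}R_{ik}\Big)=\lim_IEF\exp\Big(\sum_{i<k}Z_I(t_{ik};\theta^i,\theta^k)\Big).\tag{4.9}$$

We now take the limit under the expectation. The first bound in (4.3) passes to the limit measure by n.1 and Fatou's lemma, and then to its projections. By (4.2),

$$E\,\mathbf 1_{\{\tau^1,\tau^2\le m\}}\exp\Big|\sum_{j\in I}s_jc^{d_j}\theta_j^1\theta_j^2\Big|\le8m\qquad\text{if all }|s_j|\le1.$$

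Take $s_j=p^2(t_{ik}/c)^{d_j}$. Jensen's inequality then shows that the integrands on the right of (4.9) are bounded in $L_2$. Thus $Z_I$ may be replaced by $Z$.

The functions $f_i$ and the number $m$ were arbitrary, and the range of the $t_{ik}$ depends only on $p$. Therefore

$$E\Big(\exp\sum_{i<k}t_{ik}R_{ik}\ \Big|\ \theta^1,\dots,\theta^p\Big)=\prod_{i<k}\exp Z(t_{ik};\theta^i,\theta^k).$$

Almost surely this holds for all rational $(t_{ik})$ near zero, and hence in a neighbourhood of zero. A moment generating function near zero determines the law. So the $R_{ik}$ are conditionally independent, and their conditional laws $Q^*(\theta^i,\theta^k)$ have cumulant generating functions $Z$.

Finally, $e^{Z(t)}$ is analytic for $|t|<\Lambda^2$, and its derivatives at zero are the moments of $Q^*$. Summing the even terms shows that $\int\cosh(tr)\,Q^*(dr)<\infty$ in this range. Hence $\int e^{tr}Q^*(dr)=e^{Z(t)}$ throughout it. This is (2.3), and Theorem 2 is proved.

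### 4.5 Proof of Theorem 3

Every subsequence has a further one along which Theorem 2 holds. Then $(R^J,\Pi,Q^*)$ is a second representation of the limit array. By (1.1), it suffices to prove n.1 and to show that $L(\Pi^\lambda)$ has the law (2.5).

#### 4.5.1 Coupling of two representations

We first show that the law of the array $(Q(U_i,U_k))_{i<k}$ is the same for all representations.

Let $\varphi$ be measurable with $|\varphi|\le1$, and put $W(u,u')=\int\varphi\,dQ(u,u')$. This is a Hilbert–Schmidt kernel of operator norm at most one. For $q\ge2$, average the products

$$\varphi(R_{1i_1})\varphi(R_{i_1i_2})\cdots\varphi(R_{i_{q-1}2})$$

over distinct indices in $\{3,\dots,M\}$. Given $U_1$ and $U_2$, products with disjoint index sets are independent. So the averages converge in $L_2$, as $M\to\infty$, to the kernel of the operator $W^q$ at $(U_1,U_2)$.

The operators $W-W(1-W^2)^l$ involve only powers $q\ge3$. As $l\to\infty$ they converge to $W$ in Hilbert–Schmidt norm. Thus $W(U_1,U_2)$ is recovered from the array by a rule that does not involve the representation. The same holds for every pair of indices, and a countable determining family of functions $\varphi$ proves the assertion.

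We now use the uniqueness theorem for graph limits [6, Corollary 2.2]. It concerns two symmetric measurable functions from $[0,1]^2$ to $[0,1]$ for which the integrals of the products over the edges agree for every finite simple graph. It states that they coincide almost everywhere after composition with suitable measure-preserving maps of $[0,1]$.

Embed the space of laws on the line into $[0,1]$ by a Borel injection, and realize both latent spaces as images of $[0,1]$. The theorem gives a pair $(U,\theta)$ on a probability space $(\Omega,P)$, with marginal laws $\mu$ and $\Pi$, such that $Q(U,U')=Q^*(\theta,\theta')$ almost surely for two independent copies. With $\vartheta=D_\lambda\theta$, formulas (2.3) and (4.6) give

$$K_\lambda(U,U')=\sum_j\vartheta_j\vartheta_j'\qquad\text{in }L_2(wP\times wP).\tag{4.10}$$

So $\mu'=E(w\mid U=\cdot)\,\mu$ is a measure of the kind required in n.1.

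Now let $\mu'$ be any such measure, and put $g=(d\mu'/d\mu)(U)$. For $\varphi\in L_2(\mu')$ put

$$\varphi_M=\varphi(U)g\,\mathbf 1_{\{|\varphi(U)g|\le Mw\}}.$$

By (4.10), $EK_\lambda(U,U')\varphi_M\varphi'_M=\sum_j(E\vartheta_j\varphi_M)^2\ge0$. Dominated convergence as $M\to\infty$ proves that $K_\lambda$ is nonnegative definite.

#### 4.5.2 Equivalence of the two shifts

Put $P'=\min(g,w)P$, which is equivalent to $P$. Both (4.10) and $\sum_jh_j(U)h_j(U')$ converge to the same kernel in $L_2(P'\times P')$. Thus the maps

$$\varphi\mapsto\Big(\int\vartheta_j\varphi\,dP'\Big)_j,\qquad\varphi\mapsto\Big(\int h_j(U)\varphi\,dP'\Big)_j$$

are bounded from $L_2(P')$ to $l_2$, and they give vectors of equal norm for every $\varphi$. So the second map is the first followed by a contraction $O$. This means that $h_k(U)=\sum_jO_{kj}\vartheta_j$ in $L_2(P')$, and hence in probability.

Given an observation $y$, put $z_k=\sum_jO_{kj}y_j+\zeta_k$, where $\zeta$ is an independent centred Gaussian sequence with covariance $1-OO^*$. The series converge in probability under both $P_0$ and $P_{\Pi^\lambda}$. Along a common subsequence of partial sums they converge almost surely, so they define a Markov kernel.

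This kernel takes standard noise to standard noise, and it takes the law of $\xi+\vartheta$ to the law of $\xi+h(U)$. By symmetry there is also a kernel in the opposite direction.

It follows that the law of $\xi+h(U)$ is absolutely continuous. By martingale convergence its density is (2.5). The two problems also have the same Bayes risks $E_0\min(L,s)$ for all $s\ge0$, and these determine the law of $L$. Theorem 3 is proved.

### 4.6 Proofs of the corollaries

**Proof of Corollary 2.1.** Suppose that contiguity fails at some $\rho<1$. Along a subsequence there are then $a>0$ and events $A_n$ with

$$\delta_n^2=P_0(A_n)\to0,\qquad P_{\pi_n^\rho}(A_n)\ge2a.$$

The set $S_n=\{v:P_{\rho v}(A_n)\ge a\}$ has prior mass at least $a$. The test $\chi_n=\mathbf 1\{T_\rho\mathbf 1_{A_n}>\delta_n\}$ has level at most $\delta_n$. By (3.4) with $f=1-\chi_n$ and $g=\mathbf 1_{A_n}$,

$$E_v(1-\chi_n)\le\delta_n^{1-\rho}/a,\qquad v\in S_n.$$

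Take the maximum of $\chi_n$ and an asymptotically minimax test for $V_n$. By (1.2) we get

$$\beta(\alpha,\pi_n)\le(1-a)\beta(\alpha,V_n)+o(1),$$

which contradicts the assumptions. So C holds with $\Lambda=1$.

For $\lambda<1$ one has $\beta(\alpha,\pi_n)\le\beta(\alpha,\pi_n^\lambda)\le\beta(\alpha,\lambda V_n)$. Theorem 3 gives $b(\alpha,1)\le B(\alpha,\lambda)\le b(\alpha,\lambda)$, and n.1 follows from stability.

On an orbit, the Neyman–Pearson test against the invariant mixture has constant power. Hence $\beta(\alpha',\lambda V_n)=\beta(\alpha',\pi_n^\lambda)$, and Theorem 3 gives n.2. $\square$

**Proof of Corollary 2.2.** By (4.7), the $k$-th conditional cumulant is $k!\,\kappa_k$. The squared norm of $\kappa_k$ in $L_2(w\Pi\times w\Pi)$ is $\sum(Ew\theta_j\theta_l)^2$, where the sum is over $d_j=d_l=k$. It vanishes exactly when the degree $k$ does not occur.

If the degree $2$ does not occur, the conditional laws are point masses, so no higher degree occurs. If only finitely many degrees occur, the cumulant generating functions are polynomials. By Marcinkiewicz's theorem [23], such a polynomial has degree at most two. $\square$

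## 5 Upper bounds: proof of Theorem 1

### 5.1 Threshold procedure

An approximation that is accurate under $P_0$ may fail under a particular $P_v$. The next lemma gives a single statistic that detects, after a small amplification, the signals for which this happens.

**Lemma 5.1.** *Let countably many pairs $(\rho,\mathcal G)$ be given. In each pair, $\rho\in(0,1)$ and $\mathcal G$ is a family of sequences of tests with*

$$\inf_{(g_n)\in\mathcal G}\limsup_nE_0g_n=0.$$

*There are statistics $e_n\ge0$ with $E_0e_n\le1$ and the following property. For each pair, each $m$ and each $\eta>0$, some $(g_n)\in\mathcal G$ satisfies, for all large $n$,*

$$E_0g_n\le\eta,\qquad\sup_{v\in W_{n,m}}E_{\rho v}g_n\le\eta.$$

**Proof.** List the pairs as $(\rho_i,\mathcal G_i)$, $i\ge1$, with each pair repeated infinitely often. Choose $(g_n^i)\in\mathcal G_i$ with $\limsup_nE_0g_n^i<4^{-i}$. Put

$$e_n=\sum_{i:\ E_0g_n^i\le4^{-i}}2^i\,T_{\rho_i}g_n^i.$$

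Then $E_0e_n\le1$, and each fixed $i$ enters the sum for all large $n$. Apply (3.4) with $f=\mathbf 1_{\{e_n\le m\}}$, and use $g\le g^{1-\rho}$. For large $n$ and $v\in W_{n,m}$ this gives

$$E_{\rho_iv}g_n^i\le m\,(m2^{-i})^{1-\rho_i}.$$

Take a large $i$ at which the given pair is listed. $\square$

### 5.2 Test procedure

For rational $\alpha,\rho\in(0,1)$, choose tests $\psi_n^{\alpha,\rho}$ of level $\alpha$ with

$$\beta(\psi_n^{\alpha,\rho},\rho^2V_n)\to b(\alpha,\rho^2).\tag{5.1}$$

By Lemma 3.1, along a subsequence there is a normal system $G_n$ that generates all the sequences $T_\rho\psi_n^{\alpha,\rho}$.

For $G_{n,j}=I_k(f_n)$ and $0<r<k$, let $A_{n,j,r}\in\mathcal H_{2r}$ be the multiple integral of the symmetrization of $f_n\otimes_{k-r}f_n$. Then $\|A_{n,j,r}\|_2\to0$. By (3.2), $\Delta_{n,j}(v)$ is a fixed linear combination of the means $E_vA_{n,j,r}$.

Define $e_n$ by Lemma 5.1, applied to the following pairs.

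**(a)** For rational $\alpha,\rho$, take $\rho$ and the family of sequences $|T_\rho\psi_n^{\alpha,\rho}-H(G_n)|$, where $H\in\mathcal C$ and $0\le H\le1$.

**(b)** Let $F_n$ be any of the sequences $G_{n,j}$ or $A_{n,j,r}/\|A_{n,j,r}\|_2$, with $0/0=0$. Take $\rho=1/2$ and the family of sequences $\mathbf 1_{\{|F_n|>s\}}$, where $s>0$.

Let $F_n\in\mathcal H_k$ be as in (b). Lemma 5.1 gives an $s$ such that $P_{v/2}(|F_n|>s)<9^{-k}/2$ for large $n$ and all $v\in W_{n,m}$. The variable $F_n(\xi+v/2)$ belongs to $\mathcal H_{\le k}$. By (3.1),

$$|E_vF_n|=2^k|E_{v/2}F_n|\le2^{k+1}s.$$

For $F_n=G_{n,j}$ this bounds $\theta_{n,j}$ on $W_{n,m}$. For the other sequences it gives $E_vA_{n,j,r}=O(\|A_{n,j,r}\|_2)$ uniformly on $W_{n,m}$. This proves n.1.

The sets $\Theta_m$ increase in $m$. Each is closed and bounded in every coordinate, and hence compact. Put

$$\beta_m(\alpha)=\inf\Big\{\sup_{\theta\in\Theta_m}E_\theta(1-\phi):\ \phi\in\mathcal C,\ 0\le\phi\le1,\ E_0\phi\le\alpha\Big\}.$$

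The priors on $\Theta_m$ form a compact convex set, and the Bayes error of each $\phi\in\mathcal C$ is continuous and linear on it. Also, $\mathcal C$ is dense in $L_1(P_0+P_\Pi)$. By the minimax theorem and (1.2), $\beta_m(\alpha)=\beta(\alpha,\Theta_m)$.

Every prior on $\Theta$ is a limit in total variation of priors on the sets $\Theta_m$. Therefore

$$\beta_m(\alpha)\uparrow\beta(\alpha,\Theta).\tag{5.2}$$

### 5.3 First and second kind errors

Fix $m>1/\eta$. Choose a test $\phi\in\mathcal C$ of level $\alpha$ whose error on $\Theta_m$ is at most $\beta_m(\alpha)+\eta$. Define $\psi_n$ by (2.2). Markov's inequality gives

$$\limsup E_0\psi_n\le\alpha+1/m<\alpha+\eta.$$

If $v\notin W_{n,m}$, then $E_v(1-\psi_n)\le P_v(e_n\le m)<1/m$.

Now let $v_n\in V_n\cap W_{n,m}$ along some subsequence. By n.1, $\theta_n(v_n)$ converges along a further subsequence to a point $\theta\in\Theta_m$. By (3.3),

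$$E_{v_n}(1-\psi_n)\le E_{v_n}(1-\phi(G_n))\to E_\theta(1-\phi)\le\beta(\alpha,\Theta)+\eta.$$

This proves n.3. It also gives $b(\alpha+\eta,1)\le\beta(\alpha,\Theta)+\eta$. Letting $\eta\to0$ proves the left inequality in (2.1).

### 5.4 Comparison with the limit problem

Fix $m$, $\eta>0$ and rational $\alpha,\rho$. By Lemma 5.1 and (a), there is a test $H\in\mathcal C$ such that $g_n=|T_\rho\psi_n^{\alpha,\rho}-H(G_n)|$ satisfies, for large $n$,

$$E_0g_n\le\eta,\qquad\sup_{v\in W_{n,m}}E_{\rho v}g_n\le\eta.$$

The first bound gives $E_0H\le\alpha+\eta$.

Let $\theta\in\Theta_m$ be the limit of $\theta_n(v_n)$ along a subsequence, with $v_n\in V_n\cap W_{n,m}$. By (3.3), the second bound and (5.1),

$$E_{D_\rho\theta}H=\lim E_{\rho v_n}H(G_n)\ge\liminf E_{\rho^2v_n}\psi_n^{\alpha,\rho}-\eta\ge1-b(\alpha,\rho^2)-\eta.$$

Define a test in $\mathcal C$ by

$$\phi(y)=EH\Big(\big(\rho^{d_j}y_j+\sqrt{1-\rho^{2d_j}}\,\xi_j\big)_j\Big).$$

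It satisfies $E_\theta\phi=E_{D_\rho\theta}H$ for all $\theta$. Thus

$$\beta_m(\alpha+\eta)\le b(\alpha,\rho^2)+\eta.$$

Let $\eta\to0$, then $m\to\infty$, and then $\rho\uparrow1$. By (1.2) and (5.2), we obtain $\beta(\alpha,\Theta)\le b(\alpha,1-)$ for rational $\alpha$. Another use of (1.2) extends this to all $\alpha$. Theorem 1 is proved.
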